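# Separating Backflow Pfaffians from Backflow Determinants, with an Optimal Gap in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wave functions for $N$ fermions in $\mathbb R^d$ are usually sums of determinants whose entries are continuous, permutation-equivariant functions of all the particles. It is known that $dN+1$ such determinants represent every continuous antisymmetric function, and whether so many are needed was left open. We show that this bound has the right order in high dimension: for each $N\ge3$, as $d\to\infty$, the worst-case number lies between $(1-o(1))\lfloor N/3\rfloor d/4$ and $Nd/4+1$. In every dimension $d\ge3$, we show that $\Omega(\sqrt{Nd})$ determinants are needed. Both lower bounds hold for uniform approximation with arbitrary continuous orbitals, and in both the target is a *single* smooth backflow Pfaffian. Since every determinant is a Pfaffian, this separates the two architectures. In three dimensions we obtain exact counts: for every odd prime $p$, some Pfaffian of $(p-1)(2p-1)$ particles costs exactly $p$ determinants.

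## 1 Introduction

Neural networks have become a standard ansatz for the many-electron Schrödinger equation (Pfau et al., 2020; Hermann et al., 2020; von Glehn et al., 2023). A fermionic wave function must change sign when two particles are exchanged. These architectures enforce the sign change in their last layer: an equivariant network fills several matrices, and their determinants are summed. A more recent alternative fills skew-symmetric matrices and takes Pfaffians (Kim et al., 2024; Gao & Günnemann, 2024).

The last layer can limit expressivity however large the network before it is. Place three particles in $\mathbb C^3=\mathbb R^6$ at $(v,\omega v,\omega^2v)$, where $v$ is a unit vector and $\omega=e^{2\pi i/3}$. Turning $v$ into $\omega v$ relabels the particles cyclically. This relabeling does not change the skew-symmetric $4\times4$ matrix with $A_{12}=A_{23}=A_{31}=1$ and $A_{14}=A_{24}=A_{34}=1/3$, whose Pfaffian is $1$. A Pfaffian ansatz can therefore use this one matrix on the whole family. A determinant ansatz cannot use a constant invertible matrix, because its rows must be permuted along the way. In fact, every continuous choice of orbitals gives a determinant that vanishes at some $v$ (Example 3.6).

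Adding determinants removes the obstruction. Answering a question of Hutter (2020), Ye et al. (2024) proved that $dN+1$ always suffice, and left open whether this many are necessary. We ask: *how many determinants are needed, and can one Pfaffian do the work of that many?*

**Contributions.** We characterize the number of determinants needed for a function, and lower the general upper bound to $Nd/4+1$ (Section 3). We construct Pfaffians on configurations whose symmetry is broken down to cyclic groups of odd order (Section 4). They require $\Omega(\sqrt{Nd})$ determinants in every dimension $d\ge3$ (Section 5). When $d$ is large relative to $N$, they require $\Omega(Nd)$, which answers the question of Ye et al. up to an absolute constant in that regime (Section 6). For fixed $d$, we do not determine the worst-case order of growth in $N$.

## 2 Background

**Preliminaries.** Let $\mathcal X=(\mathbb R^d)^N$ with $N\ge2$. A permutation $\sigma\in S_N$ acts by $(\sigma x)_i=x_{\sigma^{-1}(i)}$, and $P_\sigma$ is the matrix of the same action on $\mathbb C^N$. A function $\psi:\mathcal X\to\mathbb C$ is *antisymmetric* if $\psi(\sigma x)=\operatorname{sgn}(\sigma)\psi(x)$. We write $\mathrm{Conf}_n$ for the space of $n$-tuples of distinct points of $\mathbb R^d$, and $C_p\subset S_p$ for the group generated by a $p$-cycle. The group $S_N$ acts freely on $\mathrm{Conf}_N$, and antisymmetric functions vanish outside it.

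**Determinants and Pfaffians.** A *backflow determinant*, or generalized Slater determinant, is a function $\det\Phi$, where $\Phi:\mathcal X\to\mathbb C^{N\times N}$ is continuous and
$$\Phi(\sigma x)=P_\sigma\Phi(x).$$
Coefficients and symmetric Jastrow factors can be absorbed into a column. The *rank* of $\psi$ is the least number of backflow determinants that sum to $\psi$. Let $K(N,d)$ be the largest rank of a continuous antisymmetric function.

Put $N^+=2\lceil N/2\rceil$. When $N$ is odd, permutations fix the extra index. A *backflow Pfaffian* is a function $\operatorname{Pf}A$, where $A$ is a continuous map into skew-symmetric $N^+\times N^+$ matrices and
$$A(\sigma x)=P_\sigma A(x)P_\sigma^\top.$$
The identity $\operatorname{Pf}(\Phi\Omega\Phi^\top)=\det\Phi\cdot\operatorname{Pf}\Omega$ shows that every backflow determinant is a backflow Pfaffian.

Our lower bounds take the following form.

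**Definition 2.1 (Resistance).** A function $\psi$ with $\sup|\psi|=1$ *resists $K$ determinants* if there is a compact set $X$ on which $\psi=1$ and on which any $K$ backflow determinants have a common zero.

A sum of $K$ determinants then has uniform error at least $1$ on $X$, so it does no better than the zero function.

**Characteristic classes.** In a complex-oriented cohomology theory, a complex vector bundle $\xi$ has power-sum classes $s_j(\xi)$ for $j\ge1$. They are polynomials in the Chern classes, commute with pullback, and vanish on stably trivial bundles. For a sum of line bundles, $s_j(\bigoplus_iL_i)=\sum_i c_1(L_i)^j$.

## 3 Representation of antisymmetric functions

Suppose that $H\subseteq S_N$ preserves a set $X\subseteq\mathrm{Conf}_N$. The *permutation bundle* is
$$\xi=(X\times\mathbb C^N)/H\longrightarrow X/H.$$
Its sections are the continuous $H$-equivariant maps $X\to\mathbb C^N$. The columns of $\Phi$ are therefore sections, and they trivialize $\xi$ wherever $\det\Phi\ne0$.

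**Definition 3.1 (Randomized unitary canonicalization).** Let $U\subseteq\mathrm{Conf}_N$ be open and $S_N$-invariant. A *randomized unitary canonicalization with $K$ outcomes* consists of:

- continuous invariant weights $w_1,\dots,w_K:U\to[0,1]$ with sum $1$;
- continuous maps $Q_k:\{w_k>0\}\to\mathrm U(N)$ with $Q_k(\sigma x)=P_\sigma Q_k(x)$.

If the $Q_k$ are permutation matrices, this is a random ordering of the particles whose distribution is equivariant. Determinants allow general unitary matrices.

**Theorem 3.2.** *Let $\psi$ be continuous, antisymmetric and not identically zero, and put $U=\{\psi\neq0\}$. The following are equivalent:*

1. *$\psi$ has rank at most $K$.*
2. *$U/S_N$ is covered by $K$ open sets over which $\xi$ is trivial.*
3. *$U$ has a randomized unitary canonicalization with $K$ outcomes.*

All proofs are in Appendix A. The freedom to use unitary matrices already improves the known upper bound.

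**Proposition 3.3.** *$K(N,d)\le\lfloor Nd/4\rfloor+1$. Every real continuous antisymmetric function is also a sum of $\lfloor Nd/2\rfloor+1$ determinants with real orbitals.*

For lower bounds,we restrict to sets on which only part of the permutation symmetry survives.

**Definition 3.4 (Slice).** A nonempty compact set $X\subseteq\mathrm{Conf}_N$ is an *$H$-slice* if $\sigma X=X$ for $\sigma\in H$ and $\sigma X\cap X=\emptyset$ for $\sigma\notin H$.

**Proposition 3.5.** *Let $X$ be an $H$-slice. If some product $s_{j_1}(\xi)\cdots s_{j_K}(\xi)$ is nonzero on $X/H$, then any $K$ backflow determinants have a common zero on $X$.*

**Example 3.6.** The triangles of Section 1 form a $C_3$-slice whose quotient is the lens space $S^5/C_3$. Here $\xi=1\oplus\lambda\oplus\lambda^2$, where $\theta=c_1(\lambda)$ generates $H^2(S^5/C_3;\mathbb F_3)$. Thus $s_2(\xi)=5\theta^2\ne0$, and every backflow determinant vanishes at one of the triangles.

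## 4 Construction: Pfaffians from partially broken symmetry

We need slices on which a Pfaffian can be constant while $\xi$ has long nonzero products of classes. Odd cycles provide the first property.

**Proposition 4.1.** *Let $H$ be generated by disjoint cycles of odd length, and let $X$ be an $H$-slice. There is a smooth, real, compactly supported backflow Pfaffian $\psi$ with $|\psi|\le1$ and $\psi=1$ on $X$. Its nonzero set is a disjoint union $\bigsqcup_{\sigma H}\sigma V$, where the $H$-invariant neighborhood $V$ of $X$ can be made arbitrarily small.*

**Encoding a cyclic order.** In low dimension we will use clusters of $p$ particles in essentially arbitrary positions. Such a family is not a $C_p$-slice, since it contains all relabelings of its members. We break the unwanted symmetry by appending an encoding of a randomized canonical order. Lawrence et al. (2025) use such encodings as symmetry-breaking inputs. Here we encode the whole distribution of the order, modulo $C_p$.

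**Proposition 4.2.** *There is a continuous map $\gamma:\mathrm{Conf}_p\to(\mathbb R^d)^{p-1}$ with $\|\gamma\|\le1$ such that, for all $z\in\mathrm{Conf}_p$ and $\sigma\in S_p$,*
$$\gamma(\sigma z)=\gamma(z)\iff\sigma\in C_p.$$

**Marked clusters.** We store this code in the positions of $p-1$ additional particles, called markers. Let $Z\subset\mathrm{Conf}_p$ be compact and $C_p$-invariant, and suppose $N\ge m(2p-1)$. Choose centers $c_{i,l}\in\mathbb R^d$ for $1\le i\le m$ and $0\le l<p$. Associate to $(z^1,\dots,z^m)\in Z^m$ the following configuration:

- the $p$ particles of cluster $i$ are at $c_{i,0}+z^i_1,\dots,c_{i,0}+z^i_p$;
- its $l$-th marker is at $c_{i,l}+\gamma_l(z^i)$;
- any remaining particles are at further fixed centers.

Take the centers so far apart that the particles attached to different centers stay in disjoint balls. The resulting set $X$ is equivariantly homeomorphic to $Z^m$ for the group $H=C_p^m$.

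It is an $H$-slice. Indeed, suppose $x,\sigma x\in X$. The disjoint balls force $\sigma$ to permute each cluster internally and to fix all other labels. The markers of $x$ and $\sigma x$ then agree, so Proposition 4.2 gives $\sigma\in H$.

**Triangles.** In high dimension, no markers are needed. Let $m=\lfloor N/3\rfloor$ and $t=\lfloor d/4\rfloor\ge1$, and regard $\mathbb C^{2t}$ as a subspace of $\mathbb R^d$. Place cluster $i$ at
$$(c_i+v_i,\ c_i+\omega v_i,\ c_i+\omega^2v_i),\qquad v_i\in S^{4t-1}\subset\mathbb C^{2t}.$$
Again use distant centers and fix any remaining particles. Transposing two vertices never gives a triple of this form, so we obtain a $C_3^m$-slice.

## 5 Separation in every dimension

Marked clusters give a polynomial lower bound as soon as $d\ge3$.

**Theorem 5.1.** *Let $d\ge3$. Each Pfaffian below can be taken smooth, real and compactly supported.*

1. *If $p$ is an odd prime, $t$ is an integer with $1\le t\le(d-1)/2$, and $N\ge t(p-1)(2p-1)$, then some backflow Pfaffian resists $t(p-1)$ determinants.*
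2. *For $d=3$, the Pfaffian in part 1 has rank exactly $p$.*
3. *For every $N\ge10$, some backflow Pfaffian resists $\lfloor\sqrt{Nd}/14\rfloor$ determinants.*

The square root comes from balancing two quantities. In three dimensions, each cluster contributes a class $b_i$ modulo $p$. A product of $m$ power sums detects $b_1\cdots b_m$ with coefficient $\pm m!$, which is nonzero when $m<p$. We can therefore use about $p$ clusters of size $p$. By the prime number theorem,
$$K(N,3)\ge(1-o(1))\sqrt{N/2}.$$

Throughout this range, each additional determinant increases expressive power.

**Corollary 5.2.** *Let $d\ge3$, $N\ge10$ and $1\le k\le\sqrt{Nd}/14$. Some sum of $k+1$ backflow determinants is not a limit, uniformly on compact sets, of sums of $k$.*

**Remark 5.3.** The lower bounds produce a common zero. They therefore also apply to any readout $g(x,\det\Phi_1,\dots,\det\Phi_K)$ with $g(x,0)=0$. They remain valid for larger matrices with additional invariant rows, since a nonzero determinant then still makes $\xi$ stably trivial.

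## 6 Optimal separation in high dimension

The argument above stops when multinomial coefficients vanish modulo $p$. In high dimension we can use a cohomology theory in which these coefficients survive. All $\lfloor N/3\rfloor$ triangles then contribute in full.

**Theorem 6.1.** *Fix $N\ge3$ and put $m=\lfloor N/3\rfloor$. For each $d\ge4$ there is a smooth, real, compactly supported backflow Pfaffian of rank at most $md/4$ that resists $(1-o(1))md/4$ determinants as $d\to\infty$. Consequently,*
$$(1-o(1))\frac{\lfloor N/3\rfloor\,d}{4}\ \le\ K(N,d)\ \le\ \frac{Nd}{4}+1.$$

Thus $K(N,d)=\Theta(Nd)$ for $d\ge d_0(N)$, with absolute implied constants. In this regime, one Pfaffian costs as many determinants as the worst continuous antisymmetric function, up to a constant factor. The theorem also gives the rank of this Pfaffian asymptotically exactly.

The proof passes from Morava $E$-theory to Drinfeld's ring of level structures. In that ring, the classes of the $m$ triangles are independent local parameters and $3$ is not nilpotent. What remains is a calculation with multinomial coefficients.

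## 7 Related work

Pfau et al. (2020) and Hutter (2020) showed that one determinant is universal if discontinuous orbitals are allowed. Hutter obtained continuous orbitals for $d=1$. Ye et al. (2024) obtained $dN+1$ continuous determinants in general by sorting along several directions. The implication $3\Rightarrow1$ of Theorem 3.2 extends their construction to unitary matrices. Chen & Lu (2023) and Fu (2026) give other universal constructions from fixed antisymmetric functions. Carleo & Rossi (2026) show that at most two determinants suffice in Sobolev norms. This is consistent with our results, which concern uniform approximation and the location of zeros.

The closest lower bounds restrict the orbitals. Huang et al. (2023) count dimensions for polynomial orbitals of constrained degree. Zweig & Bruna (2022) separate ordinary Slater determinants, without backflow, from a Jastrow ansatz. Neither bound applies to arbitrary continuous backflow. Pfaffian wave functions were used in quantum Monte Carlo by Bajdich et al. (2006), before their neural versions. That they include determinants is standard.

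The weighted sorting in Proposition 4.2 is due to Dym et al. (2024), and the separating directions also appear in Ye et al. (2024). Covers that carry continuous orderings are measured by the Schwarz genus (Schwarz, 1966; Vassiliev, 1988); see arXiv:2612.29248 for recent results. Those lower bounds do not transfer to determinants, since $\xi$ can be trivial where no ordering exists.

Our topological tools are classical. Proposition 3.5 is Schwarz's cup-length argument. Characteristic classes of $\xi$ were used to study $k$-regular maps by Cohen & Handel (1978), and at odd primes by Blagojević et al. (2016). Astey (1980) and Davis (1984) used complex-oriented theories to get past vanishing binomial coefficients on products of two projective spaces. Our proof of Theorem 6.1 applies that idea to arbitrarily many lens spaces.

## 8 Conclusion

The $O(Nd)$ bound on the number of backflow determinants has the right order in high dimension, and $\Omega(\sqrt{Nd})$ determinants are necessary in every dimension $d\ge3$. Both obstructions already occur for one backflow Pfaffian.

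The results have three limitations. First, the threshold $d_0(N)$ supplied by our proof is very large, and the order of $K(N,d)$ for fixed $d\ge3$ is not determined here. Second, our targets are constructed functions, and we do not show that they arise as Coulomb ground states. Third, uniform error does not by itself imply error in variational energy. Energy bounds would need further restrictions on the orbitals.

## A Proofs

### A.1 Proof of Theorem 3.2

$1\Rightarrow2$. If $\psi=\sum_k\det\Phi_k$, the invariant open sets $\{\det\Phi_k\ne0\}$ cover $U$. The columns of $\Phi_k$ trivialize $\xi$ over the image of the $k$-th set.

$2\Rightarrow3$. Take a partition of unity on the manifold $U/S_N$ subordinate to the cover, and pull it back to weights $w_k$. The $k$-th trivialization is an invertible matrix function $G_k$ with $G_k(\sigma x)=P_\sigma G_k(x)$. Since $G_k^*G_k$ is invariant, we may take $Q_k=G_k(G_k^*G_k)^{-1/2}$.

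$3\Rightarrow1$. The scalar $\psi/(|\psi|\det Q_k)$ is invariant and has modulus one. Multiply the first column of $Q_k$ by it, so that $\det Q_k=\psi/|\psi|$. Define
$$\Phi_k=(w_k|\psi|)^{1/N}Q_k$$
on $\{w_k>0\}$, and $\Phi_k=0$ elsewhere. The function $w_k|\psi|$, extended by zero, is continuous on $\mathcal X$. Since $Q_k$ is bounded, $\Phi_k$ is continuous. It is equivariant, and $\sum_k\det\Phi_k=\sum_kw_k\psi=\psi$. ∎

For real $\psi$, the same proof applies to real orbitals, the real permutation bundle and orthogonal matrices.

### A.2 Proof of Proposition 3.3

We use a standard covering argument.

**Lemma A.1.** *Let $B$ be a locally finite simplicial complex of dimension $n$. Suppose a vector bundle is trivial over every subcomplex of dimension less than $q$ in the barycentric subdivision of $B$. Then it is trivial over each set of an open cover with $\lfloor n/q\rfloor+1$ members.*

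*Proof.* Label each barycenter by the dimension of its simplex. The vertices of any simplex of the subdivision have distinct labels. For $0\le k\le\lfloor n/q\rfloor$, let $B_k$ be the subcomplex spanned by the labels in $[kq,(k+1)q)$. It has dimension less than $q$. The points with positive total barycentric weight on the vertices of $B_k$ form an open set that deformation retracts onto $B_k$. These sets cover $B$. ∎

Triangulate the $Nd$-dimensional manifold $U/S_N$. The function $\psi$ is a nowhere-zero section of $\det\xi$, so the structure group of $\xi$ reduces to $\mathrm{SU}(N)$. This group is $2$-connected, so $\xi$ is trivial over complexes of dimension at most $3$. Apply Lemma A.1 with $q=4$, followed by Theorem 3.2. In the real case the structure group is the connected group $\mathrm{SO}(N)$, and we take $q=2$. ∎

### A.3 Proof of Proposition 3.5

Suppose the determinants have no common zero on $X$. Their nonzero sets give an open cover $O_1,\dots,O_K$ of $B=X/H$, with $\xi$ trivial over each member. The class $s_{j_k}(\xi)$ vanishes on $O_k$, so it lifts to a relative class on $(B,O_k)$. The product of these lifts lies in the cohomology of $(B,\bigcup_kO_k)=(B,B)$, which is zero. Hence $\prod_ks_{j_k}(\xi)=0$, a contradiction. ∎

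### A.4 Proof of Proposition 4.1

We first build an $H$-invariant skew-symmetric matrix with Pfaffian $1$. Every orbit of $H$ on $\{1,\dots,N^+\}$ has odd size, so the number of orbits is even. Pair them arbitrarily. For an orbit $O$, let $S_O$ be its cyclic shift matrix, extended by zero, and let $\mathbf 1_O$ be its indicator vector. Set
$$\Omega=\sum_O(S_O-S_O^\top)+\sum_{\text{pairs }(O,O')}(\mathbf 1_O\mathbf 1_{O'}^\top-\mathbf 1_{O'}\mathbf 1_O^\top).$$
Then $P_\sigma\Omega P_\sigma^\top=\Omega$ for $\sigma\in H$.

Let $W$ be the span of the indicator vectors. The second sum is invertible on $W$ and vanishes on $W^\perp$. The first sum vanishes on $W$. Its eigenvalues on $W^\perp$ are $\zeta-\zeta^{-1}$ for nontrivial roots of unity $\zeta$ of odd order, and these are nonzero. Hence $\Omega$ is invertible. Scaling one pair term by a real number scales the Pfaffian by that number, so we can arrange $\operatorname{Pf}\Omega=1$.

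By compactness, a sufficiently small metric neighborhood of $X$ lies in $\mathrm{Conf}_N$ and is disjoint from its translates by permutations outside $H$. Choose a smooth function $\beta:\mathcal X\to[0,1]$ supported in this neighborhood and equal to $1$ on $X$. By averaging, we may assume that $\beta$ is $H$-invariant. Define
$$A(x)=\sum_{\sigma H\in S_N/H}\beta(\sigma^{-1}x)\,P_\sigma\Omega P_\sigma^\top.$$
The summands do not depend on the coset representatives, and reindexing gives $A(\pi x)=P_\pi A(x)P_\pi^\top$. At most one summand is nonzero at any point. With $V=\{\beta>0\}$, we obtain
$$\operatorname{Pf}A(x)=\operatorname{sgn}(\sigma)\,\beta(\sigma^{-1}x)^{N^+/2}\qquad(x\in\sigma V),$$
and $\operatorname{Pf}A=0$ outside these translates. ∎

### A.5 Proof of Proposition 4.2

Put $r=d(p-1)$. We claim that there are $u_1,\dots,u_r\in\mathbb R^d$ such that every $z\in\mathrm{Conf}_p$ has distinct projections $\langle u_k,z_1\rangle,\dots,\langle u_k,z_p\rangle$ for some $k$.

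It suffices to consider configurations with $z_1=0$ and $\|z\|=1$, which form a semialgebraic set of dimension $r-1$. For each of them, the vectors that fail to separate the points lie in finitely many hyperplanes. The tuples $(z,u_1,\dots,u_r)$ for which all vectors fail therefore form a semialgebraic set of dimension at most
$$r-1+r(d-1)=rd-1.$$
Its projection cannot cover $(\mathbb R^d)^r$, which proves the claim.

Let $w_k(z)$ be proportional to $\min_{i\ne j}|\langle u_k,z_i-z_j\rangle|$, normalized to have sum $1$. These weights are continuous and invariant. Where $w_k(z)>0$, let $\tau_k(z)\in S_p$ send $a$ to the index of the $a$-th smallest projection. This permutation is locally constant, and $\tau_k(\sigma z)=\sigma\tau_k(z)$.

Choose $\iota:S_p\to(0,1]$ such that $\iota(\tau)=\iota(\tau')$ exactly when $C_p\tau=C_p\tau'$. Define
$$\gamma(z)=\big(w_k(z)\,\iota(\tau_k(z))\big)_{k=1}^r\in\mathbb R^r=(\mathbb R^d)^{p-1},$$
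where a coordinate is zero if its weight is zero. This map is continuous and has norm at most $1$. The equality $\gamma(\sigma z)=\gamma(z)$ says that $C_p\sigma\tau_k(z)=C_p\tau_k(z)$ for every $k$ of positive weight. Such a $k$ exists, so the equality is equivalent to $\sigma\in C_p$. ∎

### A.6 Proof of Theorem 5.1

Write $Y=\mathrm{Conf}_p/C_p$. We use two published facts.

- **(F1)** For an odd prime $p$ and $d\ge2$, the classifying map induces an injection $H^j(BC_p;\mathbb F_p)\to H^j(Y;\mathbb F_p)$ for $j\le(d-1)(p-1)$ (Cohen, 1976; Blagojević et al., 2015, Theorem 6.1).
- **(F2)** The space $\mathrm{Conf}_p$ is $S_p$-equivariantly homotopy equivalent to a finite free cell complex of dimension $(d-1)(p-1)$ (Blagojević & Ziegler, 2014).

**Part 1.** Let $\lambda$ be the line bundle on $Y$ associated with a faithful character of $C_p$. Put $\theta=c_1(\lambda)\bmod p$ and $b=\theta^{p-1}$. The class $\theta$ is pulled back from a polynomial generator of $H^*(BC_p;\mathbb F_p)$. By (F1), $b^j\ne0$ for $1\le j\le t$.

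Choose homology classes $h_j$ with $\langle b^j,h_j\rangle=1$. Representing cycles for these classes lie in a compact subset of $Y$. Let $Z$ be its preimage in $\mathrm{Conf}_p$, and regard the $h_j$ as classes on $Z/C_p$.

Form the marked-cluster slice $X$ with $m=t(p-1)$ clusters. Its quotient is $(Z/C_p)^m$, and we use subscripts for pullbacks from the factors. Each cluster carries the regular representation of $C_p$, and all other labels are fixed. Hence
$$\xi\cong\bigoplus_{i=1}^m\bigoplus_{a=0}^{p-1}\lambda_i^a\ \oplus\ \mathbb C^{N-mp}.\tag{1}$$
Fermat's little theorem gives
$$s_{j(p-1)}(\xi)=\sum_{i=1}^m\sum_{a=1}^{p-1}(a\theta_i)^{j(p-1)}=-\sum_{i=1}^mb_i^j.\tag{2}$$

Let $(\alpha_1,\dots,\alpha_m)$ contain each of $1,\dots,t$ exactly $p-1$ times. Evaluate
$$\prod_{j=1}^t\Big(\sum_{i=1}^mb_i^j\Big)^{p-1}$$
on $h_{\alpha_1}\times\dots\times h_{\alpha_m}$. Only the monomial $\prod_ib_i^{\alpha_i}$ contributes. There are $m$ factors, and all $m$ variables must appear, so each factor supplies a different variable. The coefficient is therefore $((p-1)!)^t$, which is nonzero in $\mathbb F_p$.

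By (2), a product of $m$ power-sum classes is nonzero. Propositions 3.5 and 4.1 give a Pfaffian $\psi$ that resists $m$ determinants.

**Part 2.** Now $d=3$, $t=1$ and $m=p-1$. Part 1 gives rank at least $p$.

For the upper bound, Proposition 4.1 identifies $\{\psi\ne0\}/S_N$ with $V/H$. Reading off the clusters gives a map $V/H\to Y^m$, and $\xi$ is the pullback of the bundle defined by (1) on $Y^m$. By (F2), $Y^m$ is homotopy equivalent to a finite simplicial complex of dimension $m(2p-2)$.

We claim that this bundle is trivial over complexes of dimension at most $2p-3$. Let $\zeta=e^{2\pi i/p}$. Evaluation at $1$ and $\zeta$ embeds $\mathbb Z[\chi]/(\chi^p-1)$ in $\mathbb Z\times\mathbb Z[\zeta]$. The element $\sum_{a=0}^{p-1}\chi^a-p$ maps to $(0,-p)$. Since $(\zeta-1)^{p-1}$ generates the ideal $(p)$ of $\mathbb Z[\zeta]$, this element is a multiple of $(\chi-1)^{p-1}$.

In complex $K$-theory, $\lambda_i-1$ vanishes on the $1$-skeleton. The skeletal filtration is multiplicative, so $(\lambda_i-1)^{p-1}$ vanishes on the $(2p-3)$-skeleton. Thus (1) is stably trivial there. Its rank exceeds half the dimension, so it is trivial.

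Lemma A.1 with $q=2p-2$ gives a trivializing cover by $m+1=p$ sets. Pull it back to $V/H$ and apply Theorem 3.2.

**Part 3.** Suppose first that $d\le N$. Set
$$t=\min\{\lfloor(d-1)/2\rfloor,\lfloor N/10\rfloor\}\ge d/20.$$
Let $p$ be the largest odd prime with $t(p-1)(2p-1)\le N$. It exists because $p=3$ qualifies. By Bertrand's postulate, the next prime is at most $2p-1$, so
$$N<t(2p-2)(4p-3)\le9t(p-1)^2.$$
Thus $t(p-1)>\sqrt{Nt}/3\ge\sqrt{Nd}/14$, and part 1 applies.

If $d>N$, use one marked cluster with $p=3$ and $t=\lfloor(d-1)/2\rfloor$. Then $s_2(\xi)^t=(-b)^t\ne0$, and $t\ge d/4\ge\sqrt{Nd}/4$. Apply Propositions 3.5 and 4.1. ∎

### A.7 Proof of Corollary 5.2

Let $\mathcal D_k$ be the set of sums of $k$ backflow determinants, with closures taken for uniform convergence on compact sets. Suppose $\mathcal D_{k+1}\subseteq\overline{\mathcal D_k}$. Then
$$\overline{\mathcal D_k}+\mathcal D_1\subseteq\overline{\mathcal D_{k+1}}\subseteq\overline{\mathcal D_k}.$$
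By induction, $\overline{\mathcal D_k}$ contains every $\mathcal D_j$. By Proposition 3.3, it then contains every continuous antisymmetric function. This contradicts part 3 of Theorem 5.1. ∎

### A.8 Proof of Theorem 6.1

We begin with the algebraic calculation.

**Lemma A.2.** *Let $(D,\mathfrak m)$ be a Noetherian local ring in which the prime number $p$ belongs to $\mathfrak m$ and is not nilpotent. Let $y_1,\dots,y_m$ be a regular sequence generating an $\mathfrak m$-primary ideal. Let $\kappa(t)$ be the largest $K$ such that*
$$(y_1+\dots+y_m)^K\notin(y_1^t,\dots,y_m^t).$$
*Then $\kappa(t)\ge(1-o(1))mt$ as $t\to\infty$.*

*Proof.* Write $\mathfrak a=(y_1,\dots,y_m)$ and $I_t=(y_1^t,\dots,y_m^t)$. Then $\mathfrak a^{mt}\subseteq I_t\subseteq\mathfrak a^t$.

Fix an integer $g\ge1$, and let $\nu$ be the $p$-adic valuation of $(mg)!/(g!)^m$. Make three choices in order:

1. Choose $e\ge1$ with $p^\nu\notin I_e$. This is possible by Krull's intersection theorem.
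2. Choose $s\ge0$ with $p^{s+1}\in\mathfrak a^{me}$.
3. Choose any power $Q$ of $p$ with $Q\ge e$, and put $a=gp^sQ$.

We claim that
$$\Big(\sum_iy_i\Big)^{ma}\notin I_{a+e}.\tag{3}$$

In $\mathbb Z[Y_1,\dots,Y_m]$ we have $(\sum_iY_i)^Q\equiv\sum_iY_i^Q\pmod p$. Raising both sides to the power $p^s$ gives a congruence modulo $p^{s+1}$. Raising further to the power $mg$ gives
$$\Big(\sum_iY_i\Big)^{ma}=\Big(\sum_iY_i^Q\Big)^{mgp^s}+p^{s+1}G(Y),$$
where $G$ has integer coefficients and is homogeneous of degree $ma$. After substituting the $y_i$, the last term belongs to $\mathfrak a^{me+ma}\subseteq I_{a+e}$.

In the first term on the right, all exponents are multiples of $Q$, and their average is $a$. Every monomial other than $\prod_iy_i^a$ therefore has an exponent of at least $a+Q\ge a+e$. The coefficient of $\prod_iy_i^a$ is $(mgp^s)!/((gp^s)!)^m$. By Legendre's formula, its valuation is again $\nu$, because multiplication by $p^s$ does not change base-$p$ digit sums. Hence, for a unit $u\in D$,
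$$\Big(\sum_iy_i\Big)^{ma}\equiv u\,p^\nu\prod_iy_i^a\pmod{I_{a+e}}.$$

In a Noetherian local ring, powers and permutations of a regular sequence are regular. Cancelling one $y_i^a$ at a time shows that $f\prod_iy_i^a\in I_{a+e}$ implies $f\in I_e$. Since $p^\nu\notin I_e$, this proves (3).

Thus, for each $g$, there is an $e_g$ such that $\kappa(t)\ge mgP$ whenever $P$ is a sufficiently large power of $p$ and $t\ge gP+e_g$.

Fix $g_0$, and let $e_*$ be the maximum of $e_g$ over $g_0\le g<pg_0$. For large $t$, choose a power $P$ of $p$ with $g_0\le(t-e_*)/P<pg_0$, and set $g=\lfloor(t-e_*)/P\rfloor$. Then
$$\kappa(t)\ge mgP\ge m(t-e_*)(1-1/g_0).$$
Let $t\to\infty$, and then let $g_0\to\infty$. ∎

Next we connect this calculation to the triangle slice. We use three published results.

- **(F3)** Fix a formal group of height $m$ over $\overline{\mathbb F}_3$. Its Morava $E$-theory is a complex-oriented $E_\infty$ ring spectrum $E$ with $\pi_*E=E_0[u^{\pm1}]$, where $|u|=2$ and $E_0=W(\overline{\mathbb F}_3)[[u_1,\dots,u_{m-1}]]$. Its formal group is the universal deformation (Goerss & Hopkins, 2004). We write $[n](\theta)$ for its $n$-series and place Chern classes in degree zero.
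- **(F4)** The ring $D$ of full Drinfeld level-$3$ structures on this deformation is a regular local ring, finite and flat over $E_0$. It is a quotient of $E_0[[\theta_1,\dots,\theta_m]]$. In $D$, the $\theta_i$ form a regular system of parameters and satisfy $[3](\theta_i)=0$ (Drinfeld, 1974, Proposition 4.3).
- **(F5)** Let $R$ be an $E_\infty$ ring spectrum with homotopy in even degrees and with $2$ invertible. If $J\subset\pi_*R$ is generated by a finite regular sequence, then there is an $R$-module $M$ with a unit $R\to M$ and a homotopy-unital product $M\wedge_RM\to M$, such that the unit identifies $\pi_*M$ with $\pi_*R/J$ (Elmendorf et al., 1997, Chapter V; Strickland, 1999, Theorem 2.6).

Let $X$ be the triangle slice, with $t=\lfloor d/4\rfloor$ and $H=C_3^m$. Its quotient is $B=(S^{4t-1}/C_3)^m$.

Let $T=(S^1)^m$, and let $L_1,\dots,L_m$ be the standard line bundles over $BT$. The circle acts freely on $S^{4t-1}\times S^1$ with weights $1$ and $3$, and the quotient is $S^{4t-1}/C_3$. Consequently, $B$ is homotopy equivalent to the fiber product over $BT$ of the $2m$ sphere bundles
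$$S(L_i^{\oplus2t}),\qquad S(L_i^{\otimes3}),\qquad1\le i\le m.\tag{4}$$
Write $\theta_i=c_1(L_i)$, so that $E^0(BT)=E_0[[\theta_1,\dots,\theta_m]]$. The Euler classes of the bundles in (4) are $\theta_i^{2t}$ and $[3](\theta_i)$.

**Lemma A.3.** *If $f\in E^0(BT)$ pulls back to zero on $B$, then its image in $D$ belongs to $(\theta_1^{2t},\dots,\theta_m^{2t})$.*

*Proof.* Let $R$ be the function spectrum $F(BT_+,E)$. It is an $E_\infty$ ring with $\pi_*R=E^0(BT)[u^{\pm1}]$. Let $J$ be the kernel of
$$\pi_0R\longrightarrow D/(\theta_1^{2t},\dots,\theta_m^{2t}).$$
The kernel of $\pi_0R\to D$ is generated by a regular sequence, since this is a surjection of regular local rings. Appending the $\theta_i^{2t}$ gives a regular sequence generating $J$. By (F5), there is an $R$-module $M$ with a unital product and with $\pi_0M=\pi_0R/J$.

List the Euler classes of (4) as $e_1,\dots,e_{2m}$. By (F4), they all belong to $J$. Hence the unit $R\to M$ extends over each cofiber $R/e_k$.

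Let $B_k$ be the fiber product of the first $k$ sphere bundles, and put $R_k=F((B_k)_+,E)$, with $R_0=R$. The Thom isomorphism gives the Gysin cofiber sequence of $R$-modules
$$R_{k-1}\xrightarrow{\,e_k\,}R_{k-1}\longrightarrow R_k.$$
Thus $R_k\simeq R_{k-1}\wedge_RR/e_k$, compatibly with the units. Suppose we have an $R$-module map $R_{k-1}\to M$ sending $1$ to $1$. Then the composite
$$R_k\simeq R_{k-1}\wedge_RR/e_k\longrightarrow M\wedge_RM\longrightarrow M$$
has the same property.

By induction, we obtain a $\pi_0R$-linear map $E^0(B)\to\pi_0R/J$ sending $1$ to $1$. If $f\cdot1=0$ in $E^0(B)$, then $f\in J$. ∎

**The lower bound.** Up to a trivial summand, $\xi$ is the pullback to $B$ of $\bigoplus_i(L_i\oplus L_i^{\otimes2})$. Its class $s_2(\xi)$ in $E$-theory is therefore the pullback of $\sum_iy_i$, where
$$y_i=\theta_i^2+[2](\theta_i)^2=\theta_i^2\,(5+O(\theta_i)).$$
The last factor is a unit. By (F4), the $y_i$ form a regular sequence in $D$ that generates an $\mathfrak m$-primary ideal, and
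$$(y_1^t,\dots,y_m^t)=(\theta_1^{2t},\dots,\theta_m^{2t}).$$
Flatness over $E_0$ shows that $3$ is not nilpotent in $D$. Lemmas A.2 and A.3 now give
$$s_2(\xi)^{\kappa(t)}\ne0\ \text{ in }E^0(B),\qquad\kappa(t)\ge(1-o(1))\,md/4.$$
By Propositions 3.5 and 4.1, the Pfaffian $\psi$ attached to $X$ resists $\kappa(t)$ determinants.

**The upper bound.** The slice $X$ is a smooth compact submanifold. Choose $V$ in Proposition 4.1 inside a tubular neighborhood of $X$. Nearest-point projection is $H$-equivariant, so the bundle $\xi$ over $V/H$ is pulled back from $B$.

The manifold $B$ has dimension $m(4t-1)$. Since $H$ consists of even permutations, the structure group of $\xi$ lies in $\mathrm{SU}(N)$. Lemma A.1 with $q=4$ and Theorem 3.2 bound the rank of $\psi$ by
$$\lfloor m(4t-1)/4\rfloor+1\le mt\le md/4.$$
The upper bound on $K(N,d)$ is Proposition 3.3. ∎
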